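# Equal Margins Beyond the Mean: An Asymptotic Critical Angle for Sign Errors under Random Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark block of width $k$, hidden by an ideal secret rotation, is read at the angle $\psi$ between the transmitted and recovered latents. At acute angles, equal coordinate magnitudes are known to minimize the expected number of sign errors among profiles with no coordinate above a quarter of the energy. We ask when they minimize the whole error distribution among all profiles. For $k\ge128$ and $\cot\psi\ge5/2$, their error count is stochastically smallest. As $k\to\infty$, the largest angle up to which this holds tends to $\arccos\sqrt{2/\pi}\approx37.07^\circ$. At any fixed larger acute angle, a sparse profile recovers the block exponentially more often. For the expected count and $k\ge5$, equal magnitudes are optimal among all profiles exactly when $\cot\psi$ is at least a threshold asymptotic to $\sqrt{\pi/2}/k$. For soft repetition decoding, they maximize recovery of a repetition group up to an exponentially small term if its copies share a profile and its signal-to-noise ratio exceeds a fixed threshold. For arbitrary profiles on acute blocks, they do so up to $O(k^{-1/4}\log k)$. All results assume independent Haar frames and a channel that does not see them.

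## 1 Introduction

An initial-noise watermark stores its message in the signs of a codeword and hides the codeword behind a secret rotation. The magnitudes remain to be chosen. Ephemeral spherical modulation (ESM; Anonymous, 2027) makes them equal. Its design theorem, Theorem 4(c) of that paper, supports the choice: on an acutely recovered block, equal magnitudes minimize the expected number of sign errors among *spread* profiles, those with $\max_j\alpha_j^2\le1/4$.

That theorem excludes some competitors, and it controls only a mean. An identifier is lost at the first wrong bit, and errors within a block are dependent, so the mean does not determine recovery. The ESM paper leaves the optimization of codes for complete messages open.

We take up three questions. *Is spreading needed?* Only within $O(1/k)$ of a right angle. *Does the best mean give the best distribution?* In wide blocks it does below $37.07^\circ$, and it fails above that angle even among spread profiles. *What follows for messages?* Summing repeated blocks reduces the effective angle, which can bring the soft decoder into the range where equal magnitudes are best.

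**Contributions.**

1. **The mean without spreading.** For $k\ge5$, an exact threshold for optimality among all profiles, and a characterization of the profiles that do no better than equal magnitudes at any acute angle (Theorem 1).
2. **The whole distribution.** Stochastic optimality among all profiles on an explicit range of angles for $k\ge128$, and the sharp limiting range as $k\to\infty$ (Theorem 2). This is our main result.
3. **Complete messages.** Near-optimality under soft repetition decoding, with an explicit error for shared profiles at sufficient signal-to-noise ratio, and an asymptotic error for arbitrary profiles on acute blocks (Theorem 3).

## 2 Related work

**Diffusion watermarking.** Gaussian Shading uses half-normal magnitudes (Yang et al., 2024), and Spherical Watermark uses equal magnitudes in a shared frame (Hu et al., 2026). Gesny & Giboulot (2026) derive a bit error probability and a capacity from the cosine between embedded and extracted directions. The closest work is Anonymous (2027), whose model and decoding law we use.

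**Equal allocation.** Loyka et al. (2013) study convexity of error rates under additive noise. Pinelis (2010), extending Hall et al. (1980), proves Schur-concavity in the squared coordinates of a shift for Gaussian measures of suitable symmetric sets. We borrow his reduction to rotations in a coordinate plane. Our noise has fixed length and is orthogonal to the codeword, so the remaining coordinates do not factor out.

**Spheres and simplices.** Mulgund (2026) proves the weak simplex conjecture. Jin et al. (2026) prove the spherical cap conjecture, which makes the regular simplex extremal at every radius among simplices with a given inball. Our simplices are tangent sections of an orthant, whose facets lie at varying distances, and the regular one is extremal only for some radii. Chatterjee (2010) analyzes the intersection of a regular simplex and a sphere using truncated Gaussians. We use the same tilting with unequal weights.

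## 3 Blocks, profiles and errors

We adopt the two assumptions of the ESM paper. **(A1)** Every block has its own Haar frame on $O(k)$, independent of the other frames and of the code. **(A2)** The channel's randomness is independent of the message, the code and the frames, jointly.

A *profile* is a unit vector $\alpha\ge0$ of coordinate magnitudes, and $\bar\alpha=\mathbf 1/\sqrt k$ is the equal profile. Let $a_b$ be the component of the recovered block $Y_b$ along the transmitted block $X_b$, and let $h_b$ be the length of the remainder. We use Proposition 2 of Anonymous (2027). Conditional on the codewords and on $(X,Y)$, the decoded blocks, aligned with the payload signs, are independent and distributed as
$$a_b\alpha_b+h_bW_b,\qquad W_b\sim\mathrm{Unif}(\mathbb S^{k-1}\cap\alpha_b^\perp).\tag{1}$$
Moreover, $(X,Y)$ has the same law for all codes that preserve the Gaussian prior.

For one block put $\cot\psi=a_b/h_b$. After normalization, (1) is a uniform point of the sphere at angle $\psi$ from $\alpha$. Let $N_\alpha$ count its negative coordinates, and write $\bar N=N_{\bar\alpha}$. We take $\psi$ acute. Replacing $\psi$ by $\pi-\psi$ replaces $N_\alpha$ by $k-N_\alpha$ in law.

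Throughout, $f_n(y)\propto(1-y^2)_+^{(n-3)/2}$ is the density of one coordinate of a uniform point $\Theta\in\mathbb S^{n-1}$. We write $|\Theta|$ for the vector of absolute values, and $u_*=\sqrt{2/\pi}$.

## 4 What equal margins optimize

### 4.1 The mean

**Theorem 1 (Expected errors without spreading).** *Assume (A1)–(A2) and let $k\ge5$.*

*(a) A profile $\alpha$ satisfies $\mathbb E\bar N\le\mathbb EN_\alpha$ at every acute angle if and only if*
$$\sum_j\frac{\alpha_j}{\sqrt{1-\alpha_j^2}}\le\frac k{\sqrt{k-1}}.$$
*This holds whenever $\max_j\alpha_j\le1-2/k$.*

*(b) There is a number $c_k$ such that $\bar\alpha$ minimizes $\mathbb EN_\alpha$ among all profiles if and only if $\cot\psi\ge c_k$. It satisfies $1\le kc_k/\sqrt{\pi/2}\le1+O(k^{-1/2})$, and $c_{128}\le0.0121$.*

At $k=128$, part (a) raises the permitted energy share of one coordinate from $25\%$ to $96.8\%$. Part (b) removes the restriction altogether for $\psi\le89.3^\circ$, and shows that it cannot be removed for $\psi\ge89.44^\circ$. The proof (Appendix A) also shows that for $k\ge5$ the equal-magnitude error probability is at most $\psi/\pi$ at every acute angle. The ESM paper observed this numerically at $k=128$ and proved it up to a factor.

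### 4.2 The distribution

Say that equal magnitudes *dominate* at $\psi$ if
$$\Pr\{\bar N\le t\}\ge\Pr\{N_\alpha\le t\}\qquad\text{for every profile }\alpha\text{ and every }t.$$
Let $\psi_k$ be the supremum of the acute $\psi_0$ such that they dominate at every angle in $(0,\psi_0]$.

**Theorem 2 (The critical angle).** *Assume (A1)–(A2).*

*(a) If $k\ge128$ and $\cot\psi\ge5/2$, equal magnitudes dominate at $\psi$.*

*(b) As $k\to\infty$, $\psi_k\to\arccos u_*$.*

*(c) Fix $\psi\in(\arccos u_*,\pi/2)$. As $k\to\infty$,*
$$\max_\alpha\Pr\{N_\alpha=0\}=(2\sin\psi)^{-k}e^{o(k)},\qquad \Pr\{\bar N=0\}\le(2\sin\psi)^{-k}e^{-k(u_*-\cos\psi)^2/2+o(k)}.$$
*The first rate is attained by a profile that is flat on $(\frac\pi2\cos^2\psi+o(1))k$ coordinates and zero elsewhere.*

Domination means that equal magnitudes minimize every increasing loss of the error count. This includes the probability of losing the block, and the probability of exceeding the radius of any binary bounded-distance decoder on it. The sparse profile in (c) is spread for large $k$, so the spread condition cannot extend domination past the critical angle.

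The constant $u_*$ is the limiting mean of $\langle\bar\alpha,|\Theta|\rangle$. Rotating two magnitudes toward each other helps when the densities of weighted sums $\langle\beta,|\Theta|\rangle$ decrease beyond $\cos\psi$. The main work is to prove this decrease uniformly in the weights (Appendix B). Appendix C turns it into domination.

### 4.3 Complete messages

A repetition group consists of blocks carrying the same $k$ signs. The soft decoder reads the signs of $L=\sum_b(a_b\alpha_b+h_bW_b)$. Put $A=\sum_ba_b$ and $H^2=\sum_bh_b^2$. Let $N^{\rm soft}$ count the negative coordinates of $L$, and let $\bar N^{\rm soft}$ be that count when every $\alpha_b=\bar\alpha$. Ties count as correct. This can only favor a competitor, since equal magnitudes almost surely have none when $A>0$.

**Theorem 3 (Soft repetition decoding).** *Assume (A1)–(A2), let $k\ge5$, and condition as in (1).*

*(a) Suppose the blocks of the group share one profile, $A,H>0$, and equal magnitudes dominate at all angles up to an acute $\psi_0$. If $x=A^2\tan^2\psi_0/H^2>1$, then for every $t$,*
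$$\Pr\{N^{\rm soft}\le t\}\le\Pr\{\bar N^{\rm soft}\le t\}+(xe^{1-x})^{(k-1)/2}.$$
*The last term can be dropped if $\sum_bh_b\le A\tan\psi_0$.*

*(b) If every $a_b>0$, then for arbitrary profiles $\alpha_b$ and an absolute constant $C$,*
$$\Pr\{N^{\rm soft}=0\}\le\Pr\{\bar N^{\rm soft}=0\}+Ck^{-1/4}\log k.$$

The ESM paper reports median values of $A/H$ of $4.8$ and $5.1$ under JPEG50, at $k=128$. When $A/H\ge4.8$, Theorem 2(a) makes the error term in (a) smaller than $10^{-38}$, although typical single blocks lie beyond the critical angle.

Groups are conditionally independent, so the error terms at most add over a message. Now average over the common law of $(X,Y)$. On a channel whose blocks are almost surely acute, no prior-preserving choice of magnitudes exceeds ESM's probability of soft-decoding a message of $D$ groups by more than $CDk^{-1/4}\log k$.

## 5 Discussion and conclusion

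Equal magnitudes have two ranges of optimality. They give the best mean almost up to a right angle. In wide blocks they give the best distribution up to $37.07^\circ$. Between the two angles, the best profile depends on the loss.

**Limitations.** The critical angle is asymptotic, and our explicit range reaches only $21.8^\circ$. We do not determine $\psi_k$ at finite $k$. Theorem 3 has additive errors, and part (b) gives no useful number at $k=128$. We optimize magnitudes for a fixed layout and the unweighted soft sum. Frames are ideal, and we report no image experiments.

# Supplementary material

## A Proof of Theorem 1

Put $c=\cot\psi$, $x_j=\alpha_j/\sqrt{1-\alpha_j^2}\in[0,\infty]$ and $x_0=1/\sqrt{k-1}$. Write $f=f_{k-1}$ and $\Psi(y)=\int_0^yf$. By (1),
$$\mathbb EN_\alpha=k/2-\sum_j\Psi(cx_j).$$
The function $\Psi$ is nondecreasing and concave on $[0,\infty)$, and equals $1/2$ on $[1,\infty]$.

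**(a)** If $\sum_jx_j\le kx_0$, Jensen's inequality gives $\sum_j\Psi(cx_j)\le k\Psi(cx_0)$. For the converse, divide this inequality by $c$ and let $c\to0$.

For finite $x_j$, direct expansion gives
$$\frac{(1+x_0^2)^2}{2x_0}\Big(\alpha_j^2-\frac1k\Big)-(x_j-x_0)=\frac{(x_j-x_0)^2(1-x_0^2-2x_0x_j)}{2x_0(1+x_j^2)}.$$
The right side is nonnegative when $x_j\le(k-2)/(2\sqrt{k-1})$, that is, when $\alpha_j\le1-2/k$. Summing over $j$ proves the last claim.

**(b)** We use the comparison of risk aversions of Pratt (1964). For $\mu>1$, the ratio $f(\mu y)/f(y)$ is nonincreasing on $[0,1)$. Hence $\Psi(\mu y)=\Xi(\Psi(y))$ for a nondecreasing concave $\Xi$ on $[0,1/2]$. By Jensen's inequality, $\sum_j\Psi(cx_j)\le k\Psi(cx_0)$ implies the same inequality at $\mu c$. The set of $c$ at which $\bar\alpha$ is optimal is therefore upward closed. It is also closed in $(0,\infty)$, and it contains $\sqrt{k-1}$, where $\bar N=0$. Let $c_k$ be its infimum.

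Log-convexity of the gamma function gives $k-3\le2\pi f(0)^2\le k-2$. The one-hot profile has $\sum_j\Psi(cx_j)=1/2$, whereas $k\Psi(cx_0)\le kc/\sqrt{2\pi}$. Thus $c_k\ge\sqrt{\pi/2}/k$.

For the upper bound, part (a) leaves only profiles with a coordinate above $1-2/k$, say $\alpha_1$. Cauchy–Schwarz then gives $\sum_{j\ge2}x_j\le\sqrt{k-1}/x_1\le2(k-1)/(k-2)$. Also $f(y)\ge f(0)(1-(k-1)y^2/2)$, so $\Psi(cx_0)\ge f(0)cx_0(1-c^2/6)$. Therefore $\bar\alpha$ is optimal whenever
$$c\sqrt{\frac{k-3}{2\pi}}\left[\frac{k(1-c^2/6)}{\sqrt{k-1}}-\frac{2(k-1)}{k-2}\right]\ge\frac12.$$
For large $k$ this holds at $c=(1+Ck^{-1/2})\sqrt{\pi/2}/k$, with a suitable constant $C$. At $k=128$ and $c=0.0121$ the left side exceeds $0.504$. ∎

For normalized half-normal magnitudes, each sign errs with probability $\psi/\pi$ (Anonymous, 2027, Theorem 4(a)), and $x_j/x_0$ is distributed as $|t_{k-1}|$. The Student moment $\mathbb E|t_\nu|$ decreases in $\nu$ and equals $1$ at $\nu=4$. So $\mathbb E\Psi(cx_j)\le\Psi(cx_0)$ by Jensen's inequality, which is the claim made after Theorem 1.

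## B Decay of weighted spherical sums

### B.1 A facet identity

Let $\beta\in\mathbb R^n$ be a positive unit vector. For $0<u<1$ put $r=\sqrt{1-u^2}/u$ and
$$\sigma_\beta(u)=\Pr\{\beta+rW\ge0\},\qquad W\sim\mathrm{Unif}(\mathbb S^{n-1}\cap\beta^\perp).$$
The function $\sigma_\beta$ is nondecreasing, and it is continuous for $n\ge3$. By sign symmetry, $\langle\beta,|\Theta|\rangle$ has density
$$q_\beta(u)=2^nf_n(u)\sigma_\beta(u).\tag{2}$$
Both facts also hold when some entries of $\beta$ vanish.

Consider the simplex $\Delta_\beta=\{w\in\beta^\perp:\beta+w\ge0\}$. Let $V(r)=V_\beta(r)$ be the volume of its part within distance $r$ of the origin. Then $V'(r)=|\mathbb S^{n-2}|r^{n-2}\sigma_\beta(u)$, and $V(r)/r^{n-1}$ is nonincreasing.

Facet $j$ lies at distance $d_j=\beta_j/\sqrt{1-\beta_j^2}$. Put $\tau_j=d_j/r$, and let $V_j(r)$ be the volume of that facet within distance $r$ of the origin. Put $\kappa_j=d_jV_j/V$, which vanishes if $\tau_j\ge1$. The divergence theorem for the field $w$ gives, for almost every $r$,
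$$rV'/V=n-1-\sum_j\kappa_j.\tag{3}$$

Fix $j$ with $\tau=\tau_j<1$, and put $M=n-2$. Let $\beta^j$ be $\beta$ with entry $j$ deleted, renormalized. Slice $\Delta_\beta$ perpendicular to the inward normal of facet $j$, at height $rt$ with $-\tau\le t\le1$. Write
$$b(t)=\sqrt{1-t^2},\qquad c(t)=1-r^2\tau t,\qquad b_0=b(-\tau),\qquad c_0=c(-\tau)=1+d_j^2.$$
On this slice, the other coordinates of $\beta+w$ equal $(c(t)/\sqrt{c_0})\beta^j+w'$ with $w'\perp\beta^j$. The ball condition is $\|w'\|\le rb(t)$. When $c(t)>0$, the slice of the intersection therefore has volume
$$v(t)=\big(c(t)/\sqrt{c_0}\big)^MV_{\beta^j}(R(t)),\qquad R(t)=r\sqrt{c_0}\,b(t)/c(t).\tag{4}$$
In particular,
$$V_j(r)=v(-\tau)=c_0^{M/2}V_{\beta^j}\Big(\sqrt{(r^2-d_j^2)/c_0}\Big).$$
For $n\ge5$ this function is continuously differentiable in $r$, and $V_j'\le MrV_j/(r^2-d_j^2)$.

Multiplying (3) by $V$ and differentiating gives $(n-2)V'-rV''=\sum_jd_jV_j'$. Substituting the formula for $V_j$, and then the bound on $V_j'$, yields
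$$u(1-u^2)\sigma_\beta'(u)=\sum_{\tau_j<1}\tau_jf_{n-1}(\tau_j)\,\sigma_{\beta^j}\Big(u\big/\sqrt{1-\beta_j^2}\Big),\tag{5}$$
$$u(1-u^2)\frac{\sigma_\beta'}{\sigma_\beta}=\frac{\sum_jd_jV_j'}{V'}\le\frac{(n-2)V}{rV'}\sum_{\tau_j<1}\frac{\kappa_j}{1-\tau_j^2}.\tag{6}$$

### B.2 An explicit bound

**Lemma 4 (Explicit decay).** *If $n\ge100$, $\beta$ is a positive unit vector and $\sqrt{5/6}\le u<1$, then $(\log q_\beta)'(u)\le-(n-30)/2$.*

*Proof.* The range of $u$ corresponds to $r^2\le1/5$.

*Step 1: volume growth.* We show by induction on $n\ge2$ that $\sum_j\kappa_j\le(n-1)/2$ for $r^2\le1/5$. By (3), this says that $V_\beta(r)/r^{(n-1)/2}$ is nondecreasing on that range.

For $n=2$, the simplex is an interval with $d_1d_2=1$. At most one $d_j$ is below $r$, and then $\kappa_j=d_j/(d_j+r)\le1/2$.

For $n\ge3$, fix a facet with $\tau<1$ and put $\ell=-\log(1-\tau^2)$. Since $V=r\int_{-\tau}^1v$,
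$$\frac1{\kappa_j}=\frac1\tau\int_{-\tau}^1\frac{v(t)}{v(-\tau)}\,dt.$$
For $|t|\le\tau$ we have $R(-\tau)\le\min\{R(t),r\}$. Apply the induction hypothesis to $\beta^j$ between these two radii. With (4), this gives
$$\frac{v(t)}{v(-\tau)}\ge\left[\frac{b(t)}{b_0}\cdot\frac{c(t)}{c_0}\cdot\min\Big\{1,\frac r{R(t)}\Big\}\right]^{M/2}.\tag{7}$$
We average the logarithms of the three factors over $[-\tau,\tau]$.

- The first average is $\sum_{m\ge1}\tau^{2m}/(2m+1)$, by power series.
- By concavity, the second is at least the mean of its endpoint values. That mean is $-\operatorname{artanh}(r^2\tau^2)\ge-0.2\tau^2-0.003\tau^4$.
- For the third, use $\log(R/r)\le(b^2c_0-c^2)/(2c^2)$, together with $c^{-2}\le1+\tau^2$ and
$$b^2c_0-c^2\le r^2(1+r^2)\tau^2-(t-r^2\tau)^2.$$
The positive part of this quadratic has average at most $\frac23(6/25)^{3/2}\tau^2<0.08\tau^2$. So the third average is at least $-0.04(\tau^2+\tau^4)$.

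Comparing coefficients with $\ell=\sum_{m\ge1}\tau^{2m}/m$, the three averages sum to at least $0.092\,\ell$. Jensen's inequality gives
$$\frac1\tau\int_{-\tau}^\tau\frac{v(t)}{v(-\tau)}\,dt\ge2e^{0.046M\ell}.\tag{8}$$
In particular every $\kappa_j\le1/2$. If some $\tau_j\ge1$, one term vanishes and the induction is complete.

Otherwise every $\beta_j^2<1/6$, so $M\ge5$ and $0.046M>\log(5/4)$. Then (8) gives
$$\kappa_j\le\tfrac12(4/5)^{\tau_j^2}\le\tfrac12(1-\tau_j^2/5).$$
Since $\sum_j\tau_j^2\ge1/r^2\ge5$, the sum of the $\kappa_j$ is again at most $(n-1)/2$.

*Step 2: a better facet bound.* Now let $n\ge100$. We have $R(\tau)\le r$, because $(1-\tau^2)(1+r^2\tau^2)\le(1-r^2\tau^2)^2$. Hence (7) gives
$$v(\tau)/v(-\tau)\ge e^{-M\operatorname{artanh}(r^2\tau^2)}\ge e^{-M\ell/5}.$$
For $t\ge\tau$, $R(t)$ decreases. As $V_{\beta^j}(R)/R^M$ is nonincreasing, (4) gives $v(t)/v(\tau)\ge(b(t)/b_0)^M$. Finally,
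$$-\frac d{dt}\frac{b(t)^{M+2}}t=b(t)^M(M+1+t^{-2}),\qquad\text{so}\qquad\frac1\tau\int_\tau^1\Big(\frac b{b_0}\Big)^M\ge\frac{1-\tau^2}{1+(M+1)\tau^2}.$$
Add this tail to (8) and put $y=(M+1)\ell$. Using $\tau^2\le\ell$ and $M\ge98$,
$$\frac{1-\tau^2}{\kappa_j}\ge2e^{(0.046M-1)\ell}+\frac{e^{-(M/5+2)\ell}}{1+y}\ge2+0.07y+\frac{e^{-0.22y}}{1+y}\ge\frac73.$$
For the last step, $e^{-0.22y}/(1+y)$ is convex. Its tangent at $y=2.8$ has intercept above $0.334$ and slope above $-0.069$.

*Step 3: conclusion.* Step 2 gives $\sum_{\tau_j<1}\kappa_j/(1-\tau_j^2)\le3n/7$. By (3), $rV'/V\ge4n/7-1$, and in particular $\sigma_\beta(u)>0$. The right side of (6) is thus at most $3n(n-2)/(4n-7)\le3n/4$. By (2),
$$-(\log q_\beta)'(u)\ge\frac{(n-3)u^2-3n/4}{u(1-u^2)}\ge\frac{n-30}2.\qquad∎$$

### B.3 The sharp range

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). An isotropic log-concave density on $\mathbb R^2$ lies between two positive absolute constants on the centered disk of radius $1/9$ (Lovász & Vempala, 2007, Theorem 5.14). By concavity, its logarithm is Lipschitz on the disk of radius $1/18$, with an absolute constant.

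**Lemma 5 (Asymptotic decay).** *Let $0<\epsilon<0.1$. For all sufficiently large $n$, every positive unit vector $\beta\in\mathbb R^n$ and every $u\in[u_*+\epsilon,1)$, we have $(\log q_\beta)'(u)\le-\epsilon n/2$.*

*Proof.* By Lemma 4 we may assume $u^2\le5/6$. Markov's inequality, (2) and monotonicity of $\sigma=\sigma_\beta$ give
$$2^n\sigma(u)\ge\Pr\{\langle\beta,|\Theta|\rangle\le u\}\ge1-\sqrt n\,\mathbb E|\Theta_1|/u\ge c_\epsilon>0\tag{9}$$
for large $n$. Suppose the claim fails along a sequence of triples $(n,\beta,u)$ with $n\to\infty$.

*Step 1: tilting.* For $\lambda\ge0$, let $U_j$ be independent $N(\lambda\beta_j,1)$ variables conditioned to be positive. Put $S=\sum_j\beta_jU_j$ and $Q=\sum_jU_j^2$. Integration by parts gives
$$\lambda\le\mathbb ES\le\lambda+u_*\sqrt n,\qquad\mathbb EQ=n+\lambda\mathbb ES.$$
Consequently
$$\frac\lambda{\sqrt{n+\lambda^2}}\le\frac{\mathbb ES}{\sqrt{\mathbb EQ}}\le\frac\lambda{\sqrt n}+u_*.$$
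By continuity we can choose $\lambda$ so that the middle ratio equals $u$. Then $\epsilon\sqrt n\le\lambda\le\sqrt{5n}$. With $y_0=\mathbb EQ$, the number $\eta_n=\lambda\sqrt{y_0}/n$ is bounded and at least $\epsilon$.

Each $Z_j=U_j-\lambda\beta_j$ is a standard normal conditioned to exceed a level in $[-\infty,0]$. The covariance matrices of $(Z_j,Z_j^2)$ therefore lie in a compact family of positive definite matrices. So the covariance of $\sum_j(\beta_jZ_j,Z_j^2/\sqrt n)$ has eigenvalues between two positive absolute constants.

Let $Q'$ be $Q$ plus an independent $\chi_2^2$ variable. Since $Q=\sum_jZ_j^2+2\lambda S-\lambda^2$ and $\lambda\le\sqrt{5n}$, the covariance of $(S,Q'/\sqrt n)$ has the same property.

*Step 2: ratios of densities.* The density of $(S,Q')$ is proportional to $e^{\lambda s-y/2}m(s,y)$, where
$$m(s,y)=\operatorname{vol}_{n-1}\{x\ge0:\langle\beta,x\rangle=s,\ \|x\|^2\le y\}=s^{n-1}V\big(\sqrt{y/s^2-1}\big).$$
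This density is log-concave. Its logarithm is therefore uniformly Lipschitz in $(s,y/\sqrt n)$ on a fixed neighborhood of the mean.

For $0\le\zeta\le1$, put $s_\zeta=\sqrt{y_0}(u+\zeta/n)$. The point $(s_\zeta,y_0/\sqrt n)$ is within $O(n^{-1/2})$ of the mean. Hence
$$\partial_y\log m(s_\zeta,y_0)=\tfrac12+O(n^{-1/2}),\qquad\log\frac{m(s_\zeta,y_0)}{m(s_0,y_0)}=-\eta_n\zeta+O(n^{-1/2}).$$
By (2), $\partial_ym(s,y_0)$ is a multiple of $q_\beta(s/\sqrt{y_0})$, with a factor independent of $s$. Pass to a subsequence with $\eta_n\to\eta\ge\epsilon$ and $u\to u_\infty$. Then $q_\beta(u+\zeta/n)/q_\beta(u)\to e^{-\eta\zeta}$. Equivalently,
$$\frac{\sigma(u+\zeta/n)}{\sigma(u)}\to e^{\omega\zeta},\qquad\omega=\frac{u_\infty}{1-u_\infty^2}-\eta.\tag{10}$$

*Step 3: derivatives.* We argue as in the classical monotone density theorem. In (5), the terms with $\tau_j^2>8/9$ total $O(n^{3/2}3^{-n})$, which is $o(\sigma(u))$ by (9).

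Now increase $u$ by $\zeta/n$. Each $\tau_j$ grows by a factor $1+O(\zeta/n)$, and each $\sigma_{\beta^j}$ factor does not decrease. So every term with $\tau_j^2\le8/9$ retains at least the fraction $e^{-C\zeta}$ of its value, for an absolute constant $C$. After enlarging $C$, we have uniformly in $\zeta\in[0,1]$
$$\sigma'(u+\zeta/n)\ge e^{-C\zeta}\big(\sigma'(u)-o(\sigma(u))\big).$$
Integrating and using (10) gives
$$\limsup\frac{\sigma'(u)}{n\sigma(u)}\le e^{C\zeta}\,\frac{e^{\omega\zeta}-1}\zeta.$$
Let $\zeta\to0$ and apply (2). We obtain $\limsup n^{-1}(\log q_\beta)'(u)\le-\eta\le-\epsilon$, a contradiction. ∎

## C From decay to domination

### C.1 Rotating two coordinates

**Lemma 6 (Rotation).** *Let $k\ge128$, $3/4\le u_0<u<1$ and $\Lambda>0$. Put $K=\sqrt{k(u^2-u_0^2)/(1-u_0^2)}$, and assume*
$$uK\ge4,\qquad\Lambda(K-2)\ge4k/5.$$
*Suppose $e^{\Lambda w}q_\beta(w)$ is nonincreasing on $[u_0,\infty)$ for every positive unit vector $\beta\in\mathbb R^n$ with $ku^2-2\le n\le k-2$. Then equal magnitudes dominate at $\psi=\arccos u$.*

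*Proof.* A unit vector with $m$ negative coordinates has inner product at most $\sqrt{1-m/k}$ with $\bar\alpha$. Thus $\bar N\le k(1-u^2)$, and we need only treat integers $0\le t<k(1-u^2)$.

No coordinate of (1) has an atom at zero, so $\Pr\{N_\alpha\le t\}$ is continuous in $\alpha$. We may therefore take $\alpha$ positive. If $\alpha\ne\bar\alpha$, relabel the coordinates so that
$$\alpha=(s\cos\theta,\ s\sin\theta,\ \gamma),\qquad\alpha_2<k^{-1/2}<\alpha_1.$$
We show that $\frac d{d\theta}\Pr\{N_\alpha\le t\}\ge0$ in this configuration. We can then increase $\theta$ until one of the two coordinates equals $k^{-1/2}$. At most $k-1$ such moves reach $\bar\alpha$.

*Step 1: the other coordinates.* Let $\Theta'$ be uniform on $\mathbb S^{k-3}$. Let $p_m$ be the continuous subprobability density of $\langle\gamma,\Theta'\rangle$ on the event that $\Theta'$ has exactly $m$ negative coordinates. Put $p_{-1}=0$. We claim that, for $m\le t$,
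$$e^{\Lambda w}p_m(w)\ \text{is nonincreasing on }[u_0\|\gamma\|,\infty).\tag{11}$$
Condition on the positions and values of the negative coordinates. Then $\langle\gamma,\Theta'\rangle=\nu\langle\beta,|\Theta|\rangle-z$, where $0<\nu\le\|\gamma\|\le1$, $z\ge0$, and $\beta$ has dimension $k-2-m\ge ku^2-2$. The conditional density $\nu^{-1}q_\beta((w+z)/\nu)$ satisfies (11), and averaging preserves this property.

*Step 2: the derivative.* Write a uniform point of $\mathbb S^{k-1}$ as $(\rho\cos\phi,\rho\sin\phi,\sqrt{1-\rho^2}\,\Theta')$. We condition on its inner product with $\alpha$ being $u$. Including the Jacobian, $\rho$ receives weight proportional to $\rho(1-\rho^2)^{(k-5)/2}$. Accordingly, let $\Pr\{\rho>x\}=(1-x^2)^{(k-3)/2}$ and define
$$\xi_a(\rho)=\frac{u-a\rho}{\sqrt{1-\rho^2}},\qquad J_m(a)=\mathbb E\,p_m(\xi_a(\rho)).$$
Up to a positive factor that depends only on $k$ and $u$,
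$$\Pr\{N_\alpha\le t\}=\sum_{m\le t}\int_{I_{t-m}}J_m\big(s\cos(\phi-\theta)\big)\,d\phi.$$
Here $I_0=[0,\pi/2]$, $I_1=[-\pi/2,\pi]$, and $I_i$ is the full circle for $i\ge2$. Only the endpoints contribute to the derivative in $\theta$, which equals
$$\big[J_t(\alpha_1)-J_t(\alpha_2)\big]+\big[J_{t-1}(-\alpha_2)-J_{t-1}(-\alpha_1)\big].$$
The second bracket is nonnegative by (11), because $\xi_{-\alpha_1}\ge\xi_{-\alpha_2}\ge u$.

*Step 3: the first bracket.* For $0\le a\le u$ we have $\xi_a\ge\sqrt{u^2-a^2}$, by the identity
$$(u-a\rho)^2-(u^2-a^2)(1-\rho^2)=(a-u\rho)^2.$$

Suppose first that $\alpha_1\le K/\sqrt k$. Then $\alpha_1\le u$ and
$$\xi_{\alpha_2}\ge\xi_{\alpha_1}\ge\sqrt{u^2-\alpha_1^2}\ge u_0\sqrt{1-\alpha_1^2}\ge u_0\|\gamma\|.$$
So (11) makes the bracket nonnegative.

Suppose instead that $\alpha_1>K/\sqrt k$. For every $\rho$, we have $\xi_{\alpha_2}\ge\sqrt{u^2-1/k}\ge w_1:=u-1/k$. Consider the event $1\le\sqrt k\rho\le2$, whose probability is at least
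$$e^{-1/2}-e^{-2(k-3)/k}>0.46.$$
On this event $\rho\le u\alpha_1/2$, since $uK\ge4$. Hence
$$u_0\|\gamma\|\le u(1-\alpha_1^2/2)\le\xi_{\alpha_1}\le u-\alpha_1\rho+\rho^2\le w_1-(K-2)/k.$$
The last step uses that $Kx-x^2$ increases on $[1,2]$. Applying (11) twice,
$$J_t(\alpha_1)\ge0.46\,e^{4/5}p_t(w_1)\ge p_t(w_1)\ge J_t(\alpha_2).\qquad∎$$

### C.2 Proof of Theorem 2

**(a)** Take $u_0=\sqrt{5/6}$ and $\Lambda=0.3k$. For $u=\cos\psi\ge5/\sqrt{29}$, we have $K^2\ge5k/29>22$. Thus $uK>4$ and $\Lambda(K-2)>0.8k$. The dimensions in Lemma 6 satisfy $n\ge25k/29-2>100$ and $(n-30)/2\ge0.3k$. Lemma 4 therefore supplies the remaining hypothesis.

**(c)** Put $u=\cos\psi<u_*$ and $F_\alpha=\langle\alpha,|\Theta|\rangle$, with $\Theta$ uniform on $\mathbb S^{k-1}$. This is a $1$-Lipschitz function of $\Theta$, with mean $u_*\|\alpha\|_1/\sqrt k+O(1/k)$. Lévy's concentration inequality says that it deviates from its mean by more than $x+O(k^{-1/2})$ with probability at most $2e^{-(k-2)x^2/2}$.

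We have $\Pr\{N_\alpha=0\}=\sigma_\alpha(u)$, and $f_k=(\sin\psi)^ke^{o(k)}$ within $o(1)$ of $u$. Integrate (2) over $[u,u+1/k]$ and use monotonicity of $\sigma_\alpha$. Uniformly in $\alpha$,
$$\sigma_\alpha(u)\le(2\sin\psi)^{-k}e^{o(k)}\Pr\{F_\alpha\le u+1/k\}.$$
Bounding the probability by one gives the upper bound for all profiles. Lévy's inequality gives the stated bound for $\bar\alpha$.

Now let $\alpha$ be flat on $\lfloor k(u-k^{-1/4})^2/u_*^2\rfloor$ coordinates. Then $F_\alpha$ has mean $u-k^{-1/4}+O(1/k)$, so it lies in $[u-2k^{-1/4},u]$ with probability tending to one. Integrating (2) over that interval gives $1-o(1)\le\sigma_\alpha(u)(2\sin\psi)^ke^{o(k)}$, the matching lower bound.

**(b)** Fix $0<\epsilon<0.1$, and take $u_0=u_*+\epsilon$ and $\Lambda=\epsilon k/4$. For $u\ge u_*+2\epsilon$ we have $K^2\ge\epsilon k$. For large $k$, the dimensions in Lemma 6 are at least $k/2$. By Lemma 5, all hypotheses of Lemma 6 then hold for large $k$, uniformly in such $u$. Thus $\liminf\psi_k\ge\arccos u_*$. Part (c) gives $\limsup\psi_k\le\arccos u_*$. ∎

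## D Proof of Theorem 3

Put $d=k-1$. Comparing even moments with Gaussian ones gives
$$\mathbb Ee^{\langle\xi,W_b\rangle}\le e^{\|\xi\|^2/(2d)}.\tag{12}$$

**(a)** With a shared profile, $L=A\alpha+W$, where $W=\sum_bh_bW_b$. The direction of $W$ is uniform in $\alpha^\perp$ and independent of $\|W\|$. The law of $\|W\|$ does not depend on $\alpha$.

Given $\|W\|$, the vector $L$ is a single block at angle $\arctan(\|W\|/A)$. Equal magnitudes thus dominate conditionally whenever $\|W\|\le A\tan\psi_0$. This event is certain if $\sum_bh_b\le A\tan\psi_0$.

In general, let $G$ be an independent standard Gaussian vector in $\alpha^\perp$. For $0<s<d/(2H^2)$, (12) gives
$$\mathbb Ee^{s\|W\|^2}=\mathbb Ee^{\sqrt{2s}\langle G,W\rangle}\le(1-2sH^2/d)^{-d/2}.$$
Markov's inequality at $2sH^2/d=1-1/x$ gives $\Pr\{\|W\|^2>xH^2\}\le(xe^{1-x})^{d/2}$.

**(b)** If $H=0$, equal magnitudes succeed surely. Otherwise normalize $H=1$. We may assume that $k$ is large.

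Take independent $R_b\sim\chi_d$ and $g_b\sim N(0,1)$, independent of the $W_b$. Then $G=\sum_bh_b(R_bW_b+g_b\alpha_b)$ is standard Gaussian in $\mathbb R^k$. With $\mu=\sum_ba_b\alpha_b$,
$$\sqrt d\,L=\sqrt d\,\mu+G-E,\qquad E=\sum_bh_b\big[(R_b-\sqrt d)W_b+g_b\alpha_b\big].$$
Since the $a_b$ are positive, $\|\mu\|\le A$.

Given the $R_b$, (12) makes $E_j$ subgaussian with variance proxy $\nu+w_j$, where
$$\nu=d^{-1}\sum_bh_b^2(R_b-\sqrt d)^2,\qquad w_j=\sum_bh_b^2\alpha_{bj}^2.$$
We have $\mathbb E\nu\le2/d$, so $\nu\le k^{-1/2}$ outside an event of probability $O(k^{-1/2})$. Since $\sum_jw_j=1$, we can choose $m=\lceil k-\sqrt k\rceil$ indices with $w_j\le k^{-1/2}$. Put $\eta=3k^{-1/4}\sqrt{\log k}$. By a union bound, $|E_j|\le\eta$ at all these indices outside an event of probability $O(k^{-1/2})$.

Let $\Phi$ be the standard normal distribution function. Its log-concavity and Cauchy–Schwarz give
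$$\Pr\{N^{\rm soft}=0\}\le\Phi\big(A\sqrt{d/m}+\eta\big)^m+O(k^{-1/2}).$$
For equal magnitudes every $w_j=1/k$, so the bound on $E_j$ covers all coordinates, and
$$\Pr\{\bar N^{\rm soft}=0\}\ge\Phi\big(A\sqrt{d/k}-\eta\big)^k-O(k^{-1/2}).$$

If $A\ge2\sqrt{\log k}$, this lower bound is $1-O(k^{-1/2})$ and we are done. Otherwise the two arguments of $\Phi$ are at most $3\sqrt{\log k}$ and differ by $O(\eta)$. On that range the derivative of $\Phi^k$ is $O(\sqrt{\log k})$, because $\Phi'(y)\le(1+y_+)(1-\Phi(y))$ and $k(1-\Phi)\Phi^{k-1}\le1$. Finally, $\Phi^m-\Phi^k\le(k-m)/m=O(k^{-1/2})$. The two bounds therefore differ by $O(\eta\sqrt{\log k})=O(k^{-1/4}\log k)$. ∎
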